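# ON THE RATE OF CONVERGENCE OF THE UNREGULARIZED UZAWA METHOD FOR CONTROL- AND STATE-CONSTRAINED ELLIPTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the preconditioned Uzawa method for finite element optimal control problems with control bounds and an unregularized state constraint $y\ge0$. For the five-point scheme on a square with $N$ nodes and a fine mesh, the worst factor of linear convergence is proved to lie between $1-e^{-N/11}$ and $1-e^{-3N}$. The slow example has a unique, strictly complementary multiplier and a mesh-dependent target of size $O(h^{-2})$. Uniformly bounded targets can still give a factor of at least $1-e^{-c/h}$. If the control acts everywhere, the mesh is quasi-uniform and the two constraints are never active at the same node, the factor is at most $1-ch^4$. For bounded data and a symmetric stiffness matrix with nonpositive off-diagonal entries, the errors of the state and the control are $O(k^{-1/4})$ for distributed control and $O(k^{-1/6})$ for Neumann control, uniformly in $h$. Both exponents are sharp.

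**Mathematics Subject Classification:** 65K15, 65N30, 49M29.

**Keywords:** Uzawa method, state-constrained optimal control problem, rate of convergence, error bound, mesh independence.

## Introduction

Laitinen, Lapin and Lapin [1] solve discrete elliptic control problems with bounds on both the control and the state by a Uzawa method with the preconditioner $LM^{-1}L^T$. Here $L$ and $M$ are the stiffness and mass matrices. When the state constraint is regularized with a parameter $\varepsilon$, they obtain the convergence factor $1-O(\varepsilon)$. The method also converges without regularization, but no rate is given for this case. We ask what the rate is and how it depends on the mesh.

On a fixed mesh, linear convergence follows from the theory of Luo and Tseng [2], which rests on Hoffman's lemma [3]. That theory does not say how the factor depends on $h$. Since $L$ is polynomially conditioned, one might expect $1-ch^4$. For control in the whole domain we confirm this when the two active sets are disjoint, a hypothesis of the kind used in stability analysis [4].

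Our main result is that otherwise the factor for the five-point Laplacian can be $1-e^{-\Theta(h^{-2})}$, and is never worse. The upper estimate is a routine use of subdeterminant bounds [5]. The new point is that its order is attained at a nondegenerate solution, with a target of size $O(h^{-2})$. As a consequence, the general estimate $O(k^{-1/2})$ for dual gradient methods (see [6]) stays sharp for exponentially many steps. The mesh dependence of active-set methods was recently studied in [7].

The constant in the $O(k^{-1/2})$ estimate contains a norm of the multiplier that may blow up as $h\to0$. We therefore also prove mesh-independent rates, under a discrete maximum principle. The closest results known to us are:

- grid-independent sublinear rates for other problems [8];
- rates for gradient methods over measures, for regular kernels on manifolds without boundary [9];
- estimates of the regularization error that depend on the Hölder regularity of the state [10].

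Our estimates need neither elliptic regularity nor a Slater point. They start from a discrete version of the observation of Casas, Mateos and Vexler [11] that the multiplier belongs to $H^{-1}$.

## 1. The Uzawa method for the discrete problem

### 1.1. Formulation of the problem

We use the piecewise linear scheme with vertex quadrature of [1, Section 2.1], on a Lipschitz polygon and with symmetric coefficients. The matrices $L=L^T>0$ and $M$ have order $N$, and $M$ is diagonal. The control $u$ acts either in a subdomain or on the Neumann boundary $\Gamma_N$. Its diagonal mass matrix $D$ has positive entries exactly at the *control nodes*.

We write $\|v\|_K^2=(Kv,v)$, denote the Euclidean norm by $|v|$, and read vector inequalities componentwise. The problem is

$$\min\Big\{J(y,u)=\tfrac12\|y-y_d\|_M^2+\tfrac r2\|u\|_D^2:\ Ly=Du,\ y\ge0,\ -u_d\le u\le u_d\Big\},\tag{1.1}$$

with fixed numbers $r,u_d>0$. The Friedrichs and trace inequalities give

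$$\|v\|_M\le c_0\|v\|_L,\qquad \|v\|_D\le c_0\|v\|_M^{1-s}\|v\|_L^{s},\qquad \|L^{-1}Dv\|_M\le k_f\|v\|_D,\tag{1.2}$$

where $s=0$ for distributed control and $s=1/2$ for boundary control. The constants in (1.2), and all constants $c,C>0$ below, are independent of $h$ and $k$.

Put $A=M^{-1}L$ and $B=LM^{-1}L$, and let $\Pi$ be the projection onto $[-u_d,u_d]$. The Lagrange function $J(y,u)-(\lambda,Ly-Du)$ is minimized under the bounds by

$$y(\lambda)=(y_d+A\lambda)^+,\qquad u(\lambda)=\Pi(-\lambda/r).$$

Denote its minimal value by $-\Phi(\lambda)$. The function $\Phi$ is convex, and its gradient is $P(\lambda)=Ly(\lambda)-Du(\lambda)$. Problem (1.1) is a feasible quadratic program, so the set $\Lambda$ of minimizers of $\Phi$ is nonempty. For the solution $(y,u)$ we have $J(y,u)=-\min\Phi$.

Methods (2.26) and (2.34) of [1] both read

$$B\frac{\lambda^{k+1}-\lambda^k}{\tau}+P(\lambda^k)=0,\qquad 0<\tau<\frac2\beta,\quad \beta=1+\frac{k_f^2}{r}.\tag{1.3}$$

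We fix $\tau$ and put $\kappa=\tau(2-\tau\beta)$, $y^k=y(\lambda^k)$, $u^k=u(\lambda^k)$, and

$$e_k^2=\|y^k-y\|_M^2+r\|u^k-u\|_D^2,\qquad G_k=\Phi(\lambda^k)-\min\Phi,$$

$$R_k=\|P(\lambda^k)\|_{B^{-1}}=\|y^k-L^{-1}Du^k\|_M .$$

### 1.2. General convergence estimates

**Lemma 1.1.** *The iteration map of* (1.3) *is nonexpansive in the $B$-norm, $R_k$ is nonincreasing, and $\lambda^k\to\lambda^\infty\in\Lambda$. For every $\lambda\in\Lambda$,*

$$\|\lambda^{k+1}-\lambda\|_B^2\le\|\lambda^k-\lambda\|_B^2-\kappa G_k,\qquad G_{k+1}\le G_k-\tfrac\kappa2R_k^2,\tag{1.4}$$

$$e_k^2\le2G_k\le\frac{2\|\lambda^0-\lambda\|_B^2}{\kappa(k+1)}.\tag{1.5}$$

*Proof.* These facts are standard, and convergence is proved in [1]. By duality, (1.2) gives $D\le k_f^2B$. Hence $P$ is $\beta$-Lipschitz from the $B$-norm to the $B^{-1}$-norm and, being the gradient of a convex function, $1/\beta$-cocoercive. This yields nonexpansiveness, and with it the monotonicity of $R_k$. Together with $G_k\le(P(\lambda^k),\lambda^k-\lambda)$ and the descent lemma, it also yields (1.4). Strong convexity of the Lagrange function gives $e_k^2\le2G_k$. Summing (1.4) completes (1.5). □

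We define the *convergence factor* of a given problem by

$$\rho=\sup_{\lambda^0}\ \limsup_{k\to\infty}\|\lambda^k-\lambda^\infty\|_B^{1/k}.$$

Let $\lambda\in\Lambda$. Since $\Phi$ is piecewise quadratic, for all sufficiently small $d$ we have

$$2\big(\Phi(\lambda+d)-\Phi(\lambda)\big)=Q(d):=\sum_{i\in\mathcal I}M_{ii}(Ad)_i^2+\frac1r\sum_{i\in\mathcal F}D_{ii}d_i^2,\tag{1.6}$$

where

$$\mathcal I=\{i:(y_d+A(\lambda+d))_i>0\},\qquad \mathcal F=\{i:|\lambda_i+d_i|<ru_d\}.$$

We call $\lambda$ *strictly complementary* if $(y_d+A\lambda)_i\ne0$ and $|\lambda_i|\ne ru_d$ for all $i$. In this case $\mathcal I$ and $\mathcal F$ do not depend on $d$, and $Q$ is a quadratic form.

**Lemma 1.2.** (a) *If $2(\Phi-\min\Phi)\ge\sigma\operatorname{dist}_B^2(\cdot,\Lambda)$ near every point of $\Lambda$, then $\rho\le1-\kappa\sigma/4$.*

(b) *Let $\lambda$ be strictly complementary and $\sigma=\min_{d\neq0} Q(d)/\|d\|_B^2>0$. Then $\Lambda=\{\lambda\}$. If $\lambda^0-\lambda$ is a sufficiently small minimizer of this quotient, then*

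$$\lambda^k-\lambda=(1-\tau\sigma)^k(\lambda^0-\lambda),\qquad e_k^2=\sigma\|\lambda^k-\lambda\|_B^2 .$$

*Proof.* (a) By (1.4), the squared distance to $\Lambda$ eventually decreases by the factor $1-\kappa\sigma/2$ at each step. Also $\|\lambda^k-\lambda^\infty\|_B\le2\operatorname{dist}_B(\lambda^k,\Lambda)$, again by (1.4).

(b) Near $\lambda$ the iteration is linear, the minimizer is an eigenvector, and $e_k^2=Q(\lambda^k-\lambda)$. □

## 2. Linear rate of convergence

### 2.1. Case of disjoint active sets

**Theorem 2.1.** *Let $D=M$ and $L\le c_1h^{-2}M$, as holds for control in the whole domain on quasi-uniform meshes. Suppose that at every node the solution of* (1.1) *satisfies $y_i>0$ or $|u_i|<u_d$. Then $\rho\le1-ch^4$.*

*Proof.* In (1.6) every node belongs to $\mathcal I\cup\mathcal F$. Since $\|d\|_B\le c_1^{1/2}h^{-1}\|d\|_L$, we get

$$\|d\|_L^2=\sum_iM_{ii}(Ad)_id_i\le Q(d)^{1/2}\big(\|d\|_M+r^{1/2}\|d\|_B\big)\le Ch^{-1}Q(d)^{1/2}\|d\|_L .$$

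Thus $Q(d)\ge ch^4\|d\|_B^2$, and Lemma 1.2(a) applies. □

### 2.2. Case of overlapping active sets

Consider the Dirichlet problem for $-\Delta$ on the unit square, with control in the whole domain. Take the uniform grid $h=1/n$ with parallel diagonals. Then $N=(n-1)^2$, $M=D=h^2I$, and $L$ is the five-point matrix with entries $4$ and $-1$. The Slater condition (2.10) of [1] holds, and

$$Q(d)=h^{-2}|(Ld)_{\mathcal I}|^2+r^{-1}h^2|d_{\mathcal F}|^2,\qquad\|d\|_B=h^{-1}|Ld|.$$

**Theorem 2.2.** *For this problem and all sufficiently small $h$ the following statements hold.*

(a) *For every target $y_d$ we have $\rho\le1-e^{-3N}$.*

(b) *For some target we have $\rho\ge1-e^{-N/11}$.*

(c) *For every $k$ with $h^{-4}\le k\le e^{N/11}$ there are a target and $\lambda^0\neq\lambda$ such that $e_k\ge ck^{-1/2}\|\lambda^0-\lambda\|_B$. Thus* (1.5) *is sharp throughout this range.*

(d) *For every initial guess there is a target such that $\|\lambda^k-\lambda\|_B\ge ru_d/(2h)$ for all $k\le e^{N/22}$.*

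*In* (b)–(d) *the targets satisfy $\|y_d\|_\infty\le Ch^{-2}$, and the multiplier $\lambda$ is unique and strictly complementary.*

*Proof.* **Step 1: statement (a).** We use the following case of [5, Theorem 5]. Let $K$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta$ in modulus. If $Kx\le b$ and the system $Kx'\le b'$ is solvable, then it has a solution with $\|x-x'\|_\infty\le N\Delta\|b-b'\|_\infty$.

Fix $\lambda\in\Lambda$ and a small $d$, with the sets $\mathcal I,\mathcal F$ of (1.6). Consider the following system for $d'$:

- $(Ld')_{\mathcal I}=0$ and $d'_{\mathcal F}=0$;
- $(Ld')_i\le0$ if $i\notin\mathcal I$ and $(y_d+A\lambda)_i=0$;
- $d'_i\operatorname{sign}\lambda_i\ge0$ if $i\notin\mathcal F$ and $|\lambda_i|=ru_d$.

A small solution $d'$ changes neither $y(\lambda)$ nor $u(\lambda)$, so $\lambda+d'\in\Lambda$. The vector $d$ satisfies all the inequalities. Up to sign, the rows of the system are rows of $L$ or of $I$, so Hadamard's inequality gives $\Delta\le20^{N/2}$. Hence there is a solution with

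$$\|d-d'\|_\infty\le N20^{N/2}\max\{|(Ld)_{\mathcal I}|,|d_{\mathcal F}|\},$$

and it is small when $d$ is. It follows that $Q(d)\ge ch^{10}20^{-N}\operatorname{dist}_B^2(\lambda+d,\Lambda)$. Since $\ln20<3$, Lemma 1.2(a) gives (a).

**Step 2: a chain of overlap nodes.** We use integer coordinates. Call the nodes of $3\mathbb Z^2$ *sites*, and the segments between neighbouring sites *edges*. Each edge has two *inner nodes*. All remaining nodes are *face nodes*. A face node is adjacent to two inner nodes and two face nodes.

Take a serpentine path of sites that runs along the rows at heights $6,15,24,\dots$ and stays at least six grid steps from the boundary. It passes to the next row alternately at the right and left ends, and has $(1+o(1))N/27$ sites. For $1\le m\le N/30$, let $z_1,\dots,z_{m+1}$ be its initial part. Only consecutive $z_i$ are neighbouring sites, and every other site neighbours at most two of them.

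Let $\mathcal E$ consist of the $m$ edges $z_iz_{i+1}$, together with *side edges* chosen so that each of $z_1,\dots,z_m$ meets exactly three edges of $\mathcal E$. For $2\le i\le m$, choose the side edge at $z_i$ so that the unused edge is perpendicular to $z_{i-1}z_i$. This is possible whether the path turns at $z_i$ or not. Every site other than $z_1,\dots,z_m$ meets at most two edges of $\mathcal E$.

Denote the inner nodes of $z_iz_{i+1}$ by $p_i$ and $q_i$, with $p_i$ next to $z_i$. Let $b_i$ be a face node adjacent to $q_i$ whose second inner neighbour lies on an unused edge at $z_{i+1}$. Define

$$Y=\tfrac13\ \text{ at the inner nodes of }\mathcal E,\qquad Y(b_i)=\tfrac1{12},\qquad Y=0\ \text{ elsewhere}.$$

The values of $LY$ are as follows.

| Node | $LY$ |
|---|---|
| $z_1,\dots,z_m$ | $-1$ |
| other sites | in $[-2/3,0]$ |
| $q_1,\dots,q_m$ | $11/12$ |
| other inner nodes of $\mathcal E$ | $1$ |
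| inner nodes of unused edges | in $[-1/6,0]$ |
| face nodes | in $[-5/6,1/3]$ |

Put $\mathcal I=\{Y>0\}$ and $\mathcal U=\{|LY|=1\}$, and let $\mathcal F$ be the complement of $\mathcal U$. Set

$$y=h^2u_dY,\qquad u=u_dLY,\qquad\lambda=-ru\ \text{ on }\mathcal F,\qquad\lambda=-2ru\ \text{ on }\mathcal U,$$

$$y_d=y-A\lambda\ \text{ on }\mathcal I,\qquad y_d=-A\lambda-5ru_dh^{-2}\ \text{ off }\mathcal I.$$

Then $y(\lambda)=y$, $u(\lambda)=u$ and $Ly=Du$. Thus $\lambda$ is a strictly complementary multiplier with the sets $\mathcal I,\mathcal F$, and $\|y_d\|_\infty\le Ch^{-2}$.

**Step 3: the smallest eigenvalue.** We claim that for $2h^4\le r$ the number $\sigma$ of Lemma 1.2(b) satisfies

$$c\,h^416^{-m}\le\sigma\le\frac{h^4}{4r}16^{-m}.\tag{2.1}$$

Let $v$ be supported in $\mathcal U$, and put $g=(Lv)_{\mathcal I}$. Then $v(z_{m+1})=0$ and

$$4v(p_i)-v(z_i)=g(p_i),\qquad -v(p_i)-v(z_{i+1})=g(q_i).$$

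Backward recursion gives $|v(z_i)|\le C4^{m-i}|g|$. The remaining values of $v$ are found from the equations at $p_i$ and on the side edges, so $|v|\le C4^m|g|$. Applying this to the restriction of an arbitrary $d$ to $\mathcal U$, we obtain

$$|d|\le C4^m\big(|(Ld)_{\mathcal I}|+|d_{\mathcal F}|\big).$$

Since $\|d\|_B\le8h^{-1}|d|$, the lower bound in (2.1) follows.

For the upper bound take a particular $v$ supported in $\mathcal U$. Put $v(z_i)=(-1/4)^{i-1}$ and $v(p_i)=v(z_i)/4$. On each side edge at $z_i$, let $v$ equal $\frac4{15}v(z_i)$ at the nearer inner node and $\frac1{15}v(z_i)$ at the farther one. Then $Lv$ vanishes on $\mathcal I$ except at $q_m$, and

$$\|v\|_\infty=1,\qquad|(Lv)(q_m)|=4^{-m},\qquad(Lv)(z_1)=4-\tfrac14-\tfrac8{15}>3.\tag{2.2}$$

Every node of $\mathcal I$ has at most three neighbours in $\mathcal I$, so the principal submatrix of $L$ on $\mathcal I$ is at least the identity. Hence there is a vector $w$ supported in $\mathcal I$ with $(Lw)_{\mathcal I}=(Lv)_{\mathcal I}$ and $|w|\le4^{-m}$. For $d=v-w$ we have $Q(d)\le r^{-1}h^216^{-m}$ and $(Ld)(z_1)\ge2$. This proves (2.1).

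**Step 4: statements (b) and (c).** Take $m=\lfloor N/30\rfloor$. For small $h$ we have $16^m\ge e^{N/11}$. Since $\tau<2$, (b) follows from (2.1) and Lemma 1.2(b).

For (c), take the least $m\ge1$ with $16^m\ge2kh^4/r$. It does not exceed $N/30$. By minimality and $k\ge h^{-4}$, (2.1) gives $c/k\le\sigma\le1/(8k)$. Then $(1-\tau\sigma)^k\ge3/4$, and Lemma 1.2(b) gives (c).

**Step 5: statement (d).** Let $m=\lfloor N/30\rfloor$ and $t=ru_d/2$, and take $v$ from (2.2). Define $y_d'$ by subtracting $t(Av)(q_m)$ from $y_d$ at the single node $q_m$. Since $\|Av\|_\infty\le8h^{-2}$, the vector $\lambda'=\lambda+tv$ is a strictly complementary multiplier for $y_d'$, with the same $y,u,\mathcal I,\mathcal F$. In particular it is unique. By (2.2),

$$\|\lambda'-\lambda\|_B\ge3t/h,\qquad\|y_d'-y_d\|_M=4^{-m}t/h.$$

The two iteration maps are nonexpansive and differ by at most $\tau\|y_d'-y_d\|_M$ in the $B$-norm. Started from the same point, the two sequences are therefore within $t/h$ of each other at step $k=4^m/2\ge e^{N/22}$. At that step one of the two errors is at least $t/h$. By (1.4), it is at least $t/h$ at all earlier steps too. □

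**Remark 2.1.** Another fixed preconditioner does not help. Suppose that $B$ is replaced in (1.3) by $B_0=B_0^T>0$. At a solution with no active constraints $Q(d)\ge\|d\|_B^2$, so convergence for such problems requires $\tau B\le2B_0$. For the target of (b), this inequality gives $\tau\min Q(d)/\|d\|_{B_0}^2\le2\sigma$. Along the corresponding eigenvector, each step again multiplies the error by at least $1-e^{-N/11}$.

### 2.3. Case of uniformly bounded targets

Exponentially slow convergence also occurs without rough data. Let $\Omega=(-1,1)\times(0,1)$, with Dirichlet conditions at $x_1=\pm1$ and homogeneous Neumann conditions elsewhere. The operator, the grid and the control are as in Section 2.2.

**Theorem 2.3.** *For small $h$ there are targets, bounded and Lipschitz continuous uniformly in $h$, for which the multiplier is unique and strictly complementary and*

$$\rho\ge1-(3+2\sqrt2)^{-1/(2h)}.$$

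*Proof.* Fix an irrational $a\in(0.25,0.29)$. Choose $\varphi\in C^\infty[0,1]$ with the following properties:

- $\varphi(t)=2+t$ near $0$, $\varphi$ is linear near $1$, and $\varphi(1)=0$;
- $\varphi>1$ on $[0,a)$ and $|\varphi|<1$ on $(a,1]$;
- $\varphi$ changes sign once, and $\int_0^1(1-t)\min(\varphi,1)\,dt=0$.

This is possible because $(1-a)^2>1/2$. Add to $\varphi$ an $o(1)$ multiple of a fixed smooth bump supported in $\{\varphi<0\}$, so that the trapezoidal sum for the last integral vanishes.

Put $\lambda=ru_d\,\varphi(|x_1|)$, $u=u(\lambda)$ and $y=A^{-1}u$. The state is an even function of $x_1$ alone, and the vanishing sum means that $y=0$ at $x_1=0$. On $[0,1]$ it is first discretely convex and increasing, and then concave. Hence $y>0$ for $0<|x_1|<1$.

Set $y_d=y-A\lambda$ for $x_1\neq0$ and $y_d=0$ for $x_1=0$. These targets have the stated bounds. At $x_1=0$ we have $y_d+A\lambda=-2ru_d/h<0$. So $\lambda$ is a strictly complementary multiplier, with $\mathcal I=\{x_1\ne0\}$ and $\mathcal F=\{|x_1|>a\}$.

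If $Q(d)=0$, then $d$ vanishes on $\mathcal F$ and $Ad=0$ on $\mathcal I$. Marching column by column towards $x_1=0$ gives $d=0$. Thus $\sigma>0$. Now take

$$d(ih,jh)=(-1)^j\frac{\sinh\vartheta(n-|i|)}{\sinh\vartheta n},\qquad e^\vartheta=3+2\sqrt2 .$$

Since $\cosh\vartheta=3$, we have $Ad=0$ on $\mathcal I$ and $|(Ad)_i|\ge4h^{-2}$ off $\mathcal I$. On $\mathcal F$ the entries of $d$ are at most $e^{-\vartheta a/h}$ in modulus. Therefore $\sigma\le h^3e^{-2\vartheta a/h}/(8r)$, and Lemma 1.2(b) applies. □

## 3. Mesh-independent rate of convergence

We return to the general problem (1.1), with either type of control, and assume that

$$L_{ij}\le0\quad\text{for } i\ne j.\tag{3.1}$$

This holds, for example, for a scalar diffusion coefficient on a nonobtuse triangulation. With $v^-=(-v)^+$, it implies

$$(Lv,v^-)\le-\|v^-\|_L^2,\qquad\|v^++v^-\|_L\le\|v\|_L.\tag{3.2}$$

The constants in Sections 3.1 and 3.2 depend on $y_d$ and $\lambda^0$ only through upper bounds for $\|y_d\|_M$ and $\|\lambda^0\|_B$. Put

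$$\alpha=\frac{2-2s}{3-2s},\qquad\gamma=\frac{\alpha}{2-\alpha}=\frac{1-s}{2-s}.$$

### 3.1. An error bound for infeasible states

**Lemma 3.1.** *Let* (3.1) *hold. If $-u_d\le\hat u\le u_d$ and $\hat y=L^{-1}D\hat u$, then*

$$\tfrac r4\|\hat u-u\|_D^2\le J(\hat y,\hat u)-J(y,u)+C\|\hat y^-\|_M^\alpha .$$

*Proof.* By (3.2), a state that is nonnegative at the control nodes is nonnegative everywhere. So the state constraint need only be imposed at those nodes. Hence there are $\lambda$ and $\mu\ge0$, with $\mu$ supported on the control nodes, such that

$$L\lambda=M(y-y_d)-\mu,\qquad(\mu,y)=0,\qquad u=u(\lambda).$$

If $\mu_i>0$, then $y_i=0$, and $(Ly)_i\le0$ by (3.1). This gives $u_i\le0$ and so $\lambda_i\ge0$. Therefore $(\mu,\lambda)\ge0$ and $\|\lambda\|_L\le c_0\|y-y_d\|_M$. Since $J(y,u)\le J(0,0)$, for $\phi=(\lambda^++\lambda^-)/r$ we obtain

$$\|\mu\|_{L^{-1}}+\|\phi\|_L\le C,\qquad-\phi\le u\le\phi.$$

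Put $\eta=\|\hat u-u\|_D$ and $\delta=\|\hat y^-\|_M$. The optimality conditions give

$$J(\hat y,\hat u)-J(y,u)\ge\tfrac r2\eta^2-(\mu,\hat y^-).\tag{3.3}$$

We may assume $\delta>0$, and we estimate the last term by a truncation in the manner of Stampacchia.

For $T>0$ let $w_T=(\hat y+T\phi)^-$ and $X(T)=\|w_T\|_L$. Then $0\le w_T\le\hat y^-$. Where $w_T>0$ we have $w_{T/2}=w_T+T\phi/2$, so $2T\phi\,w_T\le w_{T/2}^2$ at every node. By (3.2) and (1.2),

$$\begin{aligned}X(T)^2&\le-(D\hat u,w_T)-T(L\phi,w_T)\\&\le\eta\|w_T\|_D+\frac{1}{2T}\|w_{T/2}\|_D^2+CT X(T)\\&\le C\big[\eta\,\delta^{1-s}X(T)^s+T^{-1}\delta^{2-2s}X(T/2)^{2s}+TX(T)\big].\end{aligned}$$

Let $T_0=\delta^\alpha$, $\nu=1/(2-2s)$, and

$$Z=\sup_{0<T\le T_0}(T/T_0)^\nu X(T)<\infty.$$

Multiply the previous inequality by $(T/T_0)^{2\nu}$. Using $2\nu-1=2s\nu$ and $\delta^{2-2s}=T_0^{3-2s}$, we find

$$Z^2\le C\big[\eta\,T_0^{3/2-s}Z^s+T_0^{2-2s}Z^{2s}+T_0Z\big].$$

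Hence either $Z\le CT_0$ or $Z^{2-s}\le C\eta T_0^{3/2-s}$. Since $\hat y^-\le T_0\phi+w_{T_0}$, Young's inequality gives in both cases

$$(\mu,\hat y^-)\le C(T_0+Z)\le\tfrac r4\eta^2+CT_0 .$$

Substitution into (3.3) completes the proof. □

### 3.2. Convergence of the states and controls

**Theorem 3.1.** *Let* (3.1) *hold. Then, for $k\ge1$ and uniformly in $h$,*

$$e_k\le Ck^{-\gamma/2},\qquad R_k\le Ck^{-(1+\gamma)/2},\qquad\|\lambda^k\|_B\le Ck^{(1-\gamma)/2}.$$

*In particular, $e_k\le Ck^{-1/4}$ for distributed control and $e_k\le Ck^{-1/6}$ for boundary control.*

*Proof.* Apply Lemma 3.1 to $\hat u=u^k$. Since $y^k\ge0$, we have $\|\hat y^-\|_M\le R_k\le R_0\le C$. The controls are bounded, so $J(\hat y,u^k)\le J(y^k,u^k)+CR_k$. Moreover,

$$J(y^k,u^k)-J(y,u)=(\lambda^k,P(\lambda^k))-G_k.$$

Therefore

$$\tfrac r4\|u^k-u\|_D^2+G_k\le(\lambda^k,P(\lambda^k))+CR_k^\alpha.\tag{3.4}$$

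From (1.3) and (1.4),

$$(\lambda^k,P(\lambda^k))=\frac{\|\lambda^k\|_B^2-\|\lambda^{k+1}\|_B^2}{2\tau}+\frac\tau2R_k^2,\qquad G_k\ge\frac\kappa2\sum_{j\ge k}R_j^2 .$$

Summing (3.4) over $k<K$, we get

$$\frac\kappa2\sum_{j<K}(j+1)R_j^2+\frac{\|\lambda^K\|_B^2}{2\tau}\le C+C\sum_{j<K}R_j^\alpha .$$

By Young's inequality, $CR_j^\alpha\le\frac\kappa4(j+1)R_j^2+C'(j+1)^{-\gamma}$. So the left-hand side is at most $CK^{1-\gamma}$. As $R_j$ is nonincreasing, the estimates for $R_K$ and $\|\lambda^K\|_B$ follow.

Since $\alpha(1+\gamma)/2=\gamma$, inequality (3.4) now gives $\|u^k-u\|_D^2\le Ck^{-\gamma}$. Finally, $\|y^k-y\|_M\le R_k+k_f\|u^k-u\|_D$. □

### 3.3. Sharpness of the exponents

We use the operator $-\Delta$ and the grid $h=1/n$ of Section 2.2 in two settings:

- distributed control on $(-1,1)^2$, with Dirichlet conditions;
- boundary control on $(0,1)^2$, with $\Gamma_N=\{x_1x_2=0\}$.

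**Theorem 3.2.** *In each setting, for every $k\ge2$ there are a mesh and a target with $\|y_d\|_\infty\le1$ such that, for $\lambda^0=0$,*

$$\|u^k-u\|_D\ge c\,k^{-\gamma/2}(\ln k)^{-2}.$$

*Proof.* Below $n$ is large, and the indices $j,l$ are odd and less than $2n$. Let $\chi_j(t)=\cos(j\pi t/2)$ and $\ell_j=4h^{-2}\sin^2(j\pi h/4)\asymp j^2$. Let $\delta_0$ be the unit vector at the origin, and put $g=L^{-1}\delta_0$ and $z=L^{-1}Dg$.

Call a vector *smooth* if it is a combination of the products $\chi_j\otimes\chi_l$, $j,l\le3$, with coefficients bounded uniformly in $h$. We first show that $\|g\|_\infty\le C\ln n$ and $\|z\|_\infty\le C$. We also find $w_0,w_1$ of the form $L^{-1}D\omega$, with $\omega$ smooth, such that $w_0(0)=0$ and

$$|z(x)-z(0)w_1(x)|\le C\ln n\cdot w_0(x)\quad\text{at all control nodes }x.\tag{3.5}$$

*Distributed control.* Here

$$g=\sum_{j,l}(\ell_j+\ell_l)^{-1}\chi_j\otimes\chi_l,\qquad z=\sum_{j,l}(\ell_j+\ell_l)^{-2}\chi_j\otimes\chi_l,$$

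which gives the bounds for $g$ and $z$. Take $w_1=\chi_1\otimes\chi_1$ and

$$w_0=2w_1-\chi_3\otimes\chi_1-\chi_1\otimes\chi_3=4w_1\big(\sin^2\tfrac{\pi x_1}2+\sin^2\tfrac{\pi x_2}2\big).$$

At every node $|\chi_j\otimes\chi_l-w_1|\le C(j^2+l^2)w_0$. This follows from Taylor's formula for $|x|\le1/2$, and from $|\chi_j|\le j\chi_1$ elsewhere. Summation gives (3.5).

*Boundary control.* Let $W=h\operatorname{diag}(\frac12,1,\dots,1)$, and let $e_0$ be the first unit vector. The one-dimensional stiffness matrix $L_1$ satisfies $L_1\chi_j=\ell_jW\chi_j$. We have

$$L=L_1\otimes W+W\otimes L_1,\qquad D=e_0e_0^T\otimes W+W\otimes e_0e_0^T,\qquad e_0=2\sum_jW\chi_j .$$

Define $\vartheta_j\asymp j$ by $\sinh(\vartheta_jh/2)=\sin(j\pi h/4)$, and put $E_j(t)=\sinh\vartheta_j(1-t)/\sinh\vartheta_j$. Then

$$(L_1+\ell_jW)E_j=\nu_je_0,\qquad\nu_j=h^{-1}\sinh(\vartheta_jh)\coth\vartheta_j\asymp j.$$

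Hence $\psi_j=\chi_j\otimes E_j+E_j\otimes\chi_j$ equals $\nu_jL^{-1}D(\chi_j\otimes\chi_j)$. Since $g$ is symmetric in $x_1$ and $x_2$,

$$g=2\sum_j\nu_j^{-1}\chi_j\otimes E_j,\qquad z=2\sum_j\nu_j^{-2}\psi_j,$$

and the bounds for $g$ and $z$ follow.

Take $w_1=\psi_1/2$ and $w_0=\psi_1-\psi_3$. On each side of $\Gamma_N$ we have $\psi_j=\chi_j(t)+E_j(t)$, so $|\psi_j-\psi_1|\le Cj\,t(1-t)$. Also $w_0\ge E_1-E_3\ge ct(1-t)$, because $\vartheta_1\to\pi/2$ and $\vartheta_3\to3\pi/2$. Summation gives (3.5).

*The slow problem.* In both settings put $\epsilon=c/\ln n$ and

$$y=a\big(w_0+\epsilon(z-z(0)w_1)\big),$$

with small constants $a,c$. By (3.5) and (3.2), $y\ge0$ and $y(0)=0$. Moreover $Ly=Du$, where $u=a(\omega+\epsilon g)$ and $\omega$ is smooth.

Set $\lambda=-ru$ and $y_d=y+raA\omega$. For small $a$ we have $\|u\|_\infty\le u_d/2$ and $\|y_d\|_\infty\le1$. Since

$$L\lambda=M(y-y_d)-ra\epsilon\,\delta_0,$$

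the pair $(y,u)$ solves (1.1), and $(L\lambda)(0)=-ra\epsilon+O(h^2)$.

On the other hand, Theorem 3.1 gives $|(L\lambda^k)(0)|\le h\|\lambda^k\|_B\le Chk^{(1-\gamma)/2}$. Choose $n=\lceil C_2k^{(1-\gamma)/2}\ln k\rceil$ with $C_2$ large. Then $|(L\lambda^k-L\lambda)(0)|\ge ra\epsilon/2$.

The row of $L$ at the origin involves only control nodes, and the moduli of its entries sum to at most $8$. So at some control node $|\lambda_i^k-\lambda_i|\ge ra\epsilon/16$, and consequently $|u_i^k-u_i|\ge c\epsilon$. It follows that

$$\|u^k-u\|_D\ge c\epsilon h^{1-s}\ge ck^{-\gamma/2}(\ln k)^{-2},$$

because $(1-\gamma)(1-s)=\gamma$. □

## Conclusions

The estimates above describe the unregularized method (1.3) as follows.

- For control in the whole domain on a quasi-uniform mesh, disjoint active sets give a convergence factor of at most $1-ch^4$.
- If the active sets overlap, the worst factor for the five-point scheme on the square is $1-e^{-\Theta(h^{-2})}$. Uniqueness of the multiplier, strict complementarity and a different fixed preconditioner do not prevent this.
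- Under the sign condition (3.1) and for bounded data, the states and controls nevertheless converge at a mesh-independent rate. The sharp exponent is $1/4$ for distributed control and $1/6$ for boundary control.

We have not determined the exact worst linear factor for uniformly bounded targets or for boundary control. A factor $(\ln k)^2$ also remains between Theorems 3.1 and 3.2.
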